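\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ts}{\theta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Residuals and goodness-of-fit tests for Gibbs point processes\\
with arbitrarily many quadrats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard check of a Gibbs model is to compute its residuals on the quadrats of
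a grid. Coeurjolly and Lavancier proved that these residuals are asymptotically
normal when the interaction has finite range and the number $J$ of quadrats is
fixed. We prove a version of their theorem with no restriction on $J$: as soon as
the quadrats are large, every polynomial of degree two in the residuals, centered
by a leave-one-out correction, is close in law to its Gaussian counterpart. The
interaction may have infinite range, and neither mixing nor uniqueness of the
Gibbs measure is assumed. We deduce a quadrat test whose $\chi^2$ calibration is
valid at every growth rate of $J$. We also determine the range of validity of the
original test. In a window $\Lambda\subset\R^d$ it is valid if
$J=o(|\Lambda|^{2/(d+2)})$, and for the Strauss model this condition is necessary.
\end{abstract}

\section{Introduction}

The residuals of a spatial point process were introduced by Baddeley, Turner,
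M{\o}ller and Hazelton \cite{BTMH}, and their moments were studied in \cite{BMP}.
They compare a weighted count of the points in a region with its compensator under
the fitted model. Coeurjolly and Lavancier \cite{CL13} established their
asymptotic normality for stationary marked Gibbs processes of finite range, either
for one test function on a fixed number $J$ of quadrats or for several test
functions on one window. From the first case they derived a $\chi^2$ test, modeled
on the quadrat counting test for Poisson processes. Their proof uses conditional
centering, as in \cite{JK,CJ}, and so needs no mixing condition.

Several related results have appeared since. Coeurjolly and Rubak \cite{CR} gave a
fast estimator of the asymptotic covariance. In \cite{CL17} the pseudolikelihood
estimator is shown to be asymptotically normal for pair potentials decaying like
$|x|^{-\gamma}$, $\gamma>2d$. Torrisi \cite{Tor} bounded the distance between an
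innovation and a normal variable by Stein's method; see \cite{LMS} for the Poisson
case. Deb \cite{Deb} obtained studentized limit theorems for conditionally centered
sums in spin systems with non-local interactions. Hirsch, Otto and Svane \cite{HOS}
treat general stabilizing functionals of Gibbs processes under a non-percolation
condition. These normal approximations concern one statistic, or a fixed number of
them.

A fixed grid is a serious restriction for a diagnostic, because a departure from
the model that averages out in each quadrat is lost. With more data one wants a
finer grid. The statistic is then a quadratic form of growing dimension, about
which a finite-dimensional limit theorem says nothing. Such forms are well
understood for multinomial counts \cite{Mor} and for independent variables
\cite{Rot,dJ,MOO}. We know of no corresponding result for Gibbs residuals.

This paper provides one, with an error bound that does not depend on the dimension.
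Theorems~\ref{th-inn} and~\ref{th-res} give a Gaussian approximation that is uniform
in the number of quadrats and over all polynomials of degree two. The two
frameworks of \cite{CL13} correspond to degree one and fixed $J$. Finite range is
replaced by integrability of the interaction. Corollary~\ref{cor-test} gives a
$\chi^2$ test that is valid however slowly the quadrats grow, for any estimator
converging at the usual rate. This requires a new normalization:
Theorem~\ref{th-sharp} shows that the one in \cite{CL13} can break down when $J$
reaches the order $|\Lambda|^{2/(d+2)}$, and never earlier. Finally, the sufficient
condition of \cite{CL13} for a non-degenerate variance is replaced by a necessary
and sufficient one. Our integrability assumptions are stronger than the third
moments used in \cite{CL13}, although the usual models satisfy them. We do not
study the power of the tests or non-hereditary interactions.

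The proof borrows three tools. The Georgii--Nguyen--Zessin formula serves as an
integration by parts formula, as in \cite{Tor}. It is combined with Gaussian
interpolation, as Peccati and Zheng \cite{PZ} did on the Poisson space, and moments
are bounded by a recursion of Chatterjee \cite{Cha}. The main observation is that,
after a leave-one-out correction, a quadratic form in the innovations is again an
innovation. The interpolation error is then controlled by row sums of a covariance
error, and these involve the ergodic theorem on a single quadrat only.

Section~\ref{sec-back} introduces the model and the residuals.
Section~\ref{sec-asymp} states the limit theorems and Section~\ref{sec-cov} deals
with the asymptotic covariance. The tests are presented in Section~\ref{sec-gof},
and the assumptions are verified on examples in Section~\ref{sec-ex}. The proofs
are in Section~\ref{sec-proofs}, except for the interpolation argument, which is
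in Appendix~\ref{app}. Results of \cite{CL13} are numbered as in its arXiv version.

\section{Background on marked Gibbs point processes and residuals}\label{sec-back}

\subsection{Notation and admissible functions}

The state space is $\mathbb S=\R^d\times\mathbb M$, where $\mathbb M$ is a Polish
space with a probability measure. We write $du$ for the product of Lebesgue measure
with this measure. The letters $u,w$ denote marked points and $x,y$ denote
locations. A marked point stands for its location in expressions such as $u\in B$
or $u-x$. The origin, with an independent random mark, is denoted by $o$.

The symbol $|\cdot|$ is used for the Euclidean norm, the Frobenius norm, the volume
of a set and the number of points of a configuration. We put
$\langle A,M\rangle=\mathrm{tr}(A^TM)$, and $\|\cdot\|_\nu$ is the $L^\nu$ norm of a
random variable. For real random variables, $d_K$ is the Kolmogorov distance between
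their laws, and $d_3(Z,Z')=\sup_f|\E f(Z)-\E f(Z')|$, the supremum being over
$f\in C^3(\R)$ with $f,f',f'',f'''$ bounded by $1$.

Fix an even integrable function $\psi:\R^d\to(0,\infty)$ such that
$\psi(x+y)\le e^{c|y|}\psi(x)$ for some $c$. It is bounded, and locally bounded away
from zero. Examples are $e^{-|x|}$ and $(1+|x|)^{-\gamma}$ for any $\gamma>d$. Let
$\Omega$ be the set of counting measures $\varphi$ on $\mathbb S$ with
$\sum_{w\in\varphi}\psi(w)<\infty$. We write $\varphi_B$ for the restriction to
$B\times\mathbb M$, $\varphi\pm u$ for the addition or removal of a point, and
$D_uF(\varphi)=F(\varphi+u)-F(\varphi)$. Throughout,
\[
U_x=U_x(\varphi)=C\exp\Big(C\sum_{w\in\varphi}\psi(x-w)\Big),
\]
where $C$ may change from one occurrence to the next. This function increases with
$\varphi$. Each of the following operations only changes $C$: adding a point to
$\varphi$, moving $x$ by a bounded amount, multiplying by $U_x$, and multiplying by
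the number of points within a bounded distance of $x$.

\begin{definition}
A measurable translation invariant function $g$ on $\mathbb S\times\Omega$ is
admissible if $g(u,\varphi_{[-r,r]^d})\to g(u,\varphi)$ as $r\to\infty$ and, for all
$u,w,w',\varphi$,
\[
|g(u,\varphi)|\le U_u,\quad |D_wg(u,\varphi)|\le U_u\psi(u-w),\quad
|D_{w'}D_wg(u,\varphi)|\le U_u\psi(u-w)\psi(u-w').
\]
It has range $r_0$ if $g(u,\varphi)$ depends only on $u$ and on the points of
$\varphi$ in $u+[-r_0,r_0]^d$.
\end{definition}

Sums and products of admissible functions are admissible, since $\psi$ is bounded
and $D_w(gg')=gD_wg'+g'D_wg+D_wg\,D_wg'$. A translation invariant function of finite
range is admissible, for any $\psi$, exactly when it grows at most exponentially in
the number of points within its range.

\subsection{Marked Gibbs point processes}

The model is given by a conditional intensity $\lambda(u,\varphi;\theta)$,
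$\theta\in\R^p$, which is $e^{-V(u|\varphi;\theta)}$ in the notation of \cite{CL13}.
The test function $h(u,\varphi;\theta)$ takes values in $\R^s$. An omitted parameter
is the true one, $\ts$, and an omitted configuration is the process $\Phi$.

\begin{itemize}
\item[\textbf{[Mod]}] $\Phi$ is stationary and ergodic,
$\E\exp(t|\Phi_{[0,1]^d}|)<\infty$ for all $t$, and for all measurable $g\ge0$
\begin{equation}\label{gnz}
\E\sum_{u\in\Phi}g(u,\Phi-u)=\E\int g(u,\Phi)\lambda(u,\Phi)\,du .
\end{equation}
\item[\textbf{[Reg]}] The functions $\lambda$ and $h$ are $C^2$ in $\theta$ on a ball
$\mathcal V$ centered at $\ts$. They and their derivatives of order at most two are
admissible, with constants uniform on $\mathcal V$.
\end{itemize}

Put $\delta(g)(\varphi)=\sum_{u\in\varphi}g(u,\varphi-u)-\int
g(u,\varphi)\lambda(u,\varphi)\,du$. The definition and \eqref{gnz} give respectively
\begin{align}
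F(\varphi)\,\delta(g)(\varphi)&=\delta(Fg)(\varphi)
 +\sum_{u\in\varphi}g(u,\varphi-u)\,D_uF(\varphi-u),\label{prod}\\
\E\,[F\,\delta(g)]&=\E\int\lambda(u)\,g(u)\,D_uF\,du.\label{ibp}
\end{align}
We use these identities only when $g$ vanishes for $u$ outside a bounded set and
$F,g$ are bounded by some $U_0$. All terms are then integrable, by \eqref{mom} below.

\subsection{Residuals and leave-one-out covariances}

For bounded Borel sets $B,B'\subset\R^d$ define
\begin{align*}
I_B(\varphi;\theta)&=\sum_{u\in\varphi_B}h(u,\varphi-u;\theta)
 -\int_Bh(u,\varphi;\theta)\lambda(u,\varphi;\theta)\,du,\\
K_{B,B'}(\varphi;\theta)&=\sum_{u\in\varphi_B}h(u,\varphi-u;\theta)
 \big\{I_{B'}(\varphi;\theta)-I_{B'}(\varphi-u;\theta)\big\}^T .
\end{align*}
The innovation is $I_B=I_B(\Phi;\ts)$, and the residual is obtained by substituting
an estimator for $\ts$. The sign is that of \cite{BTMH}, opposite to that of
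\cite{CL13}. By \eqref{prod},
\begin{equation}\label{key}
I_BI_{B'}^T-K_{B,B'}=\delta(1_B\,h\,I_{B'}^T).
\end{equation}
In particular $K_{B,B'}$ is unbiased for $\E I_BI_{B'}^T$, whatever the size of the
sets. It is related to the variance formulas of \cite{BMP,CR} and to the
studentization of \cite{Deb}.

\section{Asymptotic properties}\label{sec-asymp}

From now on \textbf{[Mod]} and \textbf{[Reg]} are in force.

\subsection{Gaussian approximation of the innovations in any dimension}

Let $Q_1,\dots,Q_J$ be disjoint translates of $Q=[0,\ell)^d$, with $\ell\ge1$, and
put $v=\ell^d$. Define the block vector and block matrix
\[
X=v^{-1/2}(I_{Q_j})_{j\le J}\in\R^{sJ},\qquad
S=v^{-1}(K_{Q_j,Q_k})_{j,k\le J}\in\R^{sJ\times sJ}.
\]
A \emph{quadratic statistic} $q$ is given by a deterministic vector $a\in\R^{sJ}$ and
a deterministic symmetric matrix $A$ through
\[
q(z,M)=a^Tz+z^TAz-\langle A,M\rangle,\qquad |q|^2=|a|^2+|A|^2 .
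\]
The effect of an added point on the innovation of the whole space is
\[
\Xi(u,\varphi)=h(u,\varphi)+\sum_{w\in\varphi}D_uh(w,\varphi-w)
 -\int D_u(h\lambda)(w,\varphi)\,dw,
\]
and we set
\[
\Sigma=\Sigma(h)=\E\big[\lambda(o)\,h(o)\,\Xi(o)^T\big],\qquad
\Gamma=\Id_J\otimes\Sigma .
\]
Lemma~\ref{lem-erg} shows that $\Sigma$ is well defined and is the limit of
$\mathrm{Var}(I_Q)/|Q|$. Finally, let
$\wt K_{B,B'}=\int_B\lambda(u)h(u)(D_uI_{B'})^Tdu$ and
\[
\eps(\ell)=\ell^{-d/2}+\int\min\Big(1,\frac{|y|}{\ell}\Big)\psi(y)\,dy
 +\big\|v^{-1}K_{Q,Q}-\Sigma\big\|_2+\big\|v^{-1}\wt K_{Q,Q}-\Sigma\big\|_2 .
\]
This quantity involves one quadrat only.

\begin{theorem}\label{th-inn}
We have $\eps(\ell)\to0$ as $\ell\to\infty$. Let $G\sim\mathcal N(0,\Gamma)$. There is
a constant $C$, independent of $J$, $\ell$ and the positions of the quadrats, such
that
\begin{equation}\label{main}
\sup_{|q|\le1}d_3\big(q(X,S),\,q(G,\Gamma)\big)\le C\eps(\ell).
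\end{equation}
If $\Sigma$ is positive-definite, then also
$\sup_q d_K\big(q(X,S),q(G,\Gamma)\big)\le C\eps(\ell)^{1/7}$, where the supremum is
over all quadratic statistics.
\end{theorem}

\begin{remark}
No approximation uniform in $J$ can hold over all convex sets. For the Poisson
process of intensity one and $h=1$, we always have $\min_jX_j\ge-\ell^{d/2}$, whereas
$\min_jG_j\to-\infty$ as $J\to\infty$.
\end{remark}

\subsection{Assumptions on the window and the estimator}

Let the cube $\Lambda_n$ be partitioned into $J_n$ quadrats of side $\ell_n$. The
process is observed in $W_n=\Lambda_n+[-r_n,r_n]^d$, and $\wh\theta_n$ is an estimator,
which may use the same data. We often drop the index $n$.

\begin{itemize}
\item[\textbf{[W]}] $\ell_n\to\infty$. Moreover, either $h$ and $\lambda$ have range
$r_0\le r_n$ for all $\theta\in\mathcal V$, or
$|\Lambda_n|^{1/2}\int_{|y|>r_n}\psi(y)\,dy\to0$.
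\item[\textbf{[E1]}] The sequence $\tau_n=|\Lambda_n|^{1/2}(\wh\theta_n-\ts)$ is bounded
in probability.
\item[\textbf{[E2]}] $\tau_n=|\Lambda_n|^{-1/2}\delta(1_{\Lambda_n}h_0)+o_P(1)$ for an
admissible $\R^p$-valued function $h_0$.
\end{itemize}

The sequence $J_n$ is arbitrary. The second sentence of \textbf{[W]} is a border
correction of the kind used in \cite{CL17}. The tests of Section~\ref{sec-gof} do not
need \textbf{[E2]}.

\subsection{Gaussian approximation of the residuals in any dimension}

Let $\wh X$ and $\wh S$ be defined as $X$ and $S$, with $(\Phi_{W_n},\wh\theta_n)$ in
place of $(\Phi,\ts)$. Both can be computed from the data. Put
$\one=(1,\dots,1)^T\in\R^J$, $\Pi_0=J^{-1}\one\one^T$, $\Pi_1=\Id_J-\Pi_0$, and
$\mathcal E=\E[h(o)\,\partial_\theta\lambda(o)^T]\in\R^{s\times p}$. We call $q$ a
\emph{contrast} if $q(z+\one\otimes c,M)=q(z,M)$ for all $z$, $M$ and $c\in\R^s$.

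\begin{theorem}\label{th-res}
Assume \textbf{[W]} and \textbf{[E1]}, and let $q_n$ be any quadratic statistics with
$\sup_n|q_n|<\infty$.
\begin{itemize}
\item[(a)] If the $q_n$ are contrasts, then
$d_3\big(q_n(\wh X,\wh S),q_n(G,\Gamma)\big)\to0$.
\item[(b)] If \textbf{[E2]} holds, then
$d_3\big(q_n(\wh X,\wh S),q_n(\wh G,\Gamma)\big)\to0$, where
\[
\wh G\sim\mathcal N\big(0,\ \Pi_1\otimes\Sigma(h)+\Pi_0\otimes\Sigma(h-\mathcal Eh_0)\big).
\]
\end{itemize}
If $\Sigma(h)$ is positive-definite, and in case (b) also $\Sigma(h-\mathcal Eh_0)$,
the convergence holds for $d_K$ with no condition on $|q_n|$.
\end{theorem}

\begin{remark}
Take $A=0$ and $J$ fixed in (b). For $s=1$ this is the conclusion of
\cite[Proposition~4]{CL13}, with $\lambda_{Inn}=\Sigma(h)$ and
$\lambda_{Res}=\Sigma(h-\mathcal Eh_0)$. For $J=1$ it is the conclusion of
\cite[Proposition~6]{CL13}.
\end{remark}

\section{Estimation and positivity of the asymptotic covariance}\label{sec-cov}

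We estimate $\Sigma$ by
\begin{equation}\label{est}
\wh\Sigma_n=\text{the symmetric part of }\ \frac1{|\Lambda_n|}\sum_{j=1}^{J}
 K_{Q_j,Q_j}(\Phi_{W_n};\wh\theta_n).
\end{equation}
There is no tuning parameter. The terms $K_{Q_j,Q_k}$ with $j\ne k$ are left out on
purpose, so that $\wh\Sigma_n$ has the same boundary effects as the squared residuals.

\begin{proposition}\label{prop-cov}
(a) Under \textbf{[W]} and \textbf{[E1]}, $\wh\Sigma_n\to\Sigma$ in probability.

(b) For $c\in\R^s$, we have $c^T\Sigma c=0$ if and only if
$\lambda(o)\,c^T\Xi(o)=0$ almost surely.
\end{proposition}

\section{Goodness-of-fit tests}\label{sec-gof}

In this section $J_n\ge2$, \textbf{[W]} and \textbf{[E1]} hold, and $\Sigma$ is
positive-definite. We write $R_B=I_B(\Phi_{W_n};\wh\theta_n)$ and
$\overline R=J^{-1}\sum_jR_{Q_j}$. Statistics may be given any value when their
normalization is singular.

\subsection{A quadrat test with arbitrarily many degrees of freedom}

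\begin{corollary}\label{cor-test}
Let $T_n=v^{-1}\sum_j(R_{Q_j}-\overline R)^T\wh\Sigma_n^{-1}(R_{Q_j}-\overline R)$.
Whatever the sequence $J_n$,
\[
d_K\big(T_n,\ \chi^2_{s(J_n-1)}\big)\longrightarrow0 .
\]
If $s=1$, then for any non-zero symmetric matrices $A_n$ with $A_n\one=0$,
\[
d_K\Big(\wh\Sigma_n^{-1}\big\{\wh X^TA_n\wh X-\langle A_n,\wh S\rangle\big\},\
 N^TA_nN-\mathrm{tr}A_n\Big)\longrightarrow0,\qquad N\sim\mathcal N(0,\Id_J).
\]
\end{corollary}

A test of asymptotic level $\alpha$ is obtained as follows.
\begin{itemize}
\item \textbf{Step 1.} Fit the model by a method satisfying \textbf{[E1]}.
\item \textbf{Step 2.} Choose a grid, and compute the residuals and \eqref{est}.
\item \textbf{Step 3.} Reject when $T_n$ exceeds the $1-\alpha$ quantile of
$\chi^2_{s(J-1)}$.
\end{itemize}
For the Poisson model and $h=1$ we have $K_{Q,Q}=|\Phi_Q|$, so $T_n$ is exactly
Pearson's statistic. The second assertion of the corollary calibrates, for instance,
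the squared norm of the smoothed centered quadrat residuals at any bandwidth, or the
sum of their squared cumulative sums.

\begin{remark}
The reference laws do not depend on the law of $\Phi$. By dominated convergence, the
corollary therefore holds for any mixture of ergodic Gibbs measures satisfying its
assumptions.
\end{remark}

\subsection{The range of validity of the original quadrat test}

Let $s=1$, and let $h$ and $\lambda$ have range $r_0\le r_n$ on $\mathcal V$. Following
\cite[Section~5.1]{CL13}, partition $\Lambda_n$ into half-open cubic cells $\Delta_i$,
indexed by their position $i\in\mathbb Z^d$, of side $b_n\to b\in(0,\infty)$. Fix
$D^\vee\ge r_0$, and let $\Delta_i'$ be the union of the cells $\Delta_{i'}$ with
$|i-i'|_\infty\le\lceil D^\vee/b_n\rceil$. The statistic of
\cite[Corollary~10]{CL13} is
\[
T_n^\circ=\frac1{v\,\wh\sigma_n^2}\sum_j(R_{Q_j}-\overline R)^2,\qquad
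\wh\sigma_n^2=\frac1{|\Lambda_n|}\sum_iR_{\Delta_i}R_{\Delta_i'} .
\]
The formula $\kappa(B)=\E[\lambda(o)h(o)D_oI_B]$ defines a finite signed measure on
$[-r_0,r_0]^d$. Put $\beta=\int(|y_1|+\dots+|y_d|)\,\kappa(dy)$.

\begin{theorem}\label{th-sharp}
\begin{itemize}
\item[(a)] If $J_n=o(|\Lambda_n|^{2/(d+2)})$, then $d_K(T_n^\circ,\chi^2_{J_n-1})\to0$.
\item[(b)] If $\beta\neq0$, the converse holds.
\item[(c)] Consider $h=1$ and the Strauss model
$\lambda(u,\varphi;\theta)=\theta_1\theta_2^{\,\#\{w\in\varphi:|u-w|\le r_0\}}$, with
$\ts_1>0$, $0<\ts_2<1$ and $r_0>0$. Then $\beta>0$. If
$J_n|\Lambda_n|^{-2/(d+2)}\to\infty$, then $(T_n^\circ-J_n)/\sqrt{J_n}\to-\infty$ in
probability.
\end{itemize}
\end{theorem}

In the last case the size of the upper-tail test based on $T_n^\circ$ tends to $0$,
and that of the two-sided test tends to $1$. In the plane, $T_n^\circ$ thus allows
$o(|\Lambda_n|^{1/2})$ quadrats, while $T_n$ allows $o(|\Lambda_n|)$.

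\section{Application to exponential models and pair potentials}\label{sec-ex}

\subsection{Assumptions \textbf{[Mod]} and \textbf{[Reg]}}

If the correlation function of order $k$ is bounded by $\xi^k$ for every $k$, the
factorial moment expansion gives $\E\exp(t|\Phi_{[0,1]^d}|)\le\exp(\xi(e^t-1))$ for
$t\ge0$. Such a bound follows from \eqref{gnz} when $\lambda\le\xi$. It also holds, at
every activity, for the tempered Gibbs measures of a superstable and lower regular
pair potential $\phi$ with $e^{-\phi}-1$ integrable \cite{Rue}. In these cases the
stationary ergodic Gibbs measures satisfy \textbf{[Mod]}.

Under the assumption \textbf{[Exp]} of \cite{CL13}, the model is an exponential family
of finite range, $\lambda$ is bounded, and the sufficient statistics grow polynomially
in the number of neighbors. Hence \textbf{[Reg]} holds for the raw residuals, $h=1$. It
also holds for the Pearson, inverse and empty space residuals when this growth is at
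most linear, as for the multi-Strauss and area interaction models.

Consider next a translation invariant pair potential $\phi_\theta$, so that
\begin{equation}\label{pair}
\lambda(u,\varphi;\theta)=z_\theta\prod_{w\in\varphi}\{1+m_\theta(u,w)\},\qquad
m_\theta=e^{-\phi_\theta}-1 .
\end{equation}
Assume that $z_\theta>0$ and $m_\theta$ are $C^2$ near $\ts$, and that $m_\theta$ and
its first two derivatives are bounded there by $C\psi(u-w)$. The product and its
derivatives then converge absolutely and are bounded by $U_u$. Since
$D_w\lambda(u)=\lambda(u)m(u,w)$ and $D_{w'}D_w\lambda(u)=\lambda(u)m(u,w)m(u,w')$,
Leibniz's rule gives \textbf{[Reg]} for $h=1$. This covers tails of order $|x|^{-\gamma}$
for every $\gamma>d$, a known hard core, and the planar Lennard-Jones model. For the
latter, the border condition in \textbf{[W]} reads $r_n/|\Lambda_n|^{1/8}\to\infty$.

\subsection{Assumptions \textbf{[E1]} and \textbf{[E2]} for the pseudolikelihood estimator}

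Under \textbf{[Exp]} and identifiability, \cite[Proposition~14]{CL13} gives \textbf{[E2]}
for the maximum pseudolikelihood estimator, with $h_0$ a linear function of the
sufficient statistics. This implies \textbf{[E1]} by Lemma~\ref{lem-mom}. For pair
potentials of infinite range, including the planar Lennard-Jones model, \textbf{[E1]}
holds under the conditions of the central limit theorem \cite[Theorem~3.3]{CL17}.

\subsection{Positivity for the raw residuals}

\begin{proposition}
Let $h=1$ and let $\Phi$ have positive intensity. Then $\Sigma>0$ if $D_w\lambda\le0$
for all $w$. This is also true for any model \eqref{pair} as above whose potential is
finite at distinct locations.
\end{proposition}

\begin{proof}
In the first case $\Xi\ge1$, so $\Sigma\ge\E\lambda(o)>0$. In the second case
$\lambda(u,\Phi)>0$ for almost every $u$, and $\Xi(u)=1-\int\lambda(w)m(w,u)\,dw$. Put
$g(w)=\int_{[0,1]^d}m(w,u)\,du$ and $H(\varphi)=\int\lambda(w,\varphi)g(w)\,dw$.
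Suppose that $\Sigma=0$. By Proposition~\ref{prop-cov}(b) and stationarity,
$\Xi(u)=0$ for almost every $u$, so $H(\Phi)=1$ almost surely. Applying \eqref{gnz} to
$1\{H(\varphi+u)\ne1\}$ shows that, almost surely, $D_uH=0$ for almost every $u$. Thus
$0=\int_{[0,1]^d}D_uH\,du=\int\lambda(w)g(w)^2dw$. This forces $H(\Phi)=0$, a
contradiction.
\end{proof}

\section{Proofs}\label{sec-proofs}

Constants do not depend on $J$, $\ell$ or $n$. We have
$\sum_{w\in\Phi}\psi(w)\le C\sum_{i\in\mathbb Z^d}\psi(i)|\Phi_{i+[0,1)^d}|$ and
$\sum_i\psi(i)<\infty$. Jensen's inequality and stationarity show that $\Phi\in\Omega$
almost surely and that
\begin{equation}\label{mom}
\sup_x\|U_x(\Phi)\|_\nu<\infty\qquad\text{for every }\nu<\infty .
\end{equation}

We use two published results. The first is the mean ergodic theorem \cite{NZ},
\cite[Section~12.2]{DVJ}. If $\xi$ is a signed measure depending on $\Phi$ in a
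translation covariant way, and its total variation on $[0,1)^d$ is integrable, then
$\xi(Q)/|Q|\to\E\xi([0,1)^d)$ in $L^1$ as $\ell\to\infty$. When this total variation is
in $L^4$, the averages are bounded in $L^4$, so they converge in $L^2$.

The second is the inequality of Carbery and Wright \cite[Theorem~8]{CW}. If $Z'$ is a
non-constant polynomial of degree at most two in a Gaussian vector, then
$P(|Z'-x|\le\eta)\le C\eta^{1/2}(\mathrm{Var}Z')^{-1/4}$ for all $x$ and $\eta>0$, with
$C$ absolute. Suppose that $\mathrm{Var}Z'\ge c>0$. Smoothing the indicator of a
half-line at scale $\eta\le1$ gives $d_K(Z,Z')\le C\eta^{1/2}+C\eta^{-3}d_3(Z,Z')$ for
any $Z$. Optimizing in $\eta$,
\begin{equation}\label{smooth}
d_K(Z,Z')\le C(c)\,d_3(Z,Z')^{1/7}.
\end{equation}
For $Y\sim\mathcal N(0,\Gamma')$, the variance of $a^TY+Y^TAY$ is
$a^T\Gamma'a+2\,\mathrm{tr}(A\Gamma'A\Gamma')$. So \eqref{smooth} applies when $|q|=1$
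and the eigenvalues of $\Gamma'$ are bounded away from zero.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem-path}
For cubes $Q,Q'$ of side at least $1$ and all $w,\varphi$,
\begin{gather*}
|I_Q|\le\int_QU_x\,dx,\qquad |D_wI_Q|\le\int_QU_x\,\psi(x-w)\,dx,\\
|K_{Q,Q'}|+|\wt K_{Q,Q'}|\le\int_Q\int_{Q'}U_xU_y\,\psi(x-y)\,dy\,dx,\\
|D_wK_{Q,Q'}|\le\int_Q\int_{Q'}U_xU_y\,\psi(x-y)\{\psi(x-w)+\psi(y-w)\}\,dy\,dx .
\end{gather*}
The bounds on $I$ and $K$ hold uniformly in $\theta\in\mathcal V$, and also for their
first two derivatives in $\theta$.
\end{lemma}

By \eqref{mom} and the inequalities of Minkowski and H\"older, taking an $L^\nu$ norm in
these bounds amounts to replacing $U_x$ and $U_y$ by constants.

\begin{proof}
Let $B,B'$ be cubes of side in $[1/2,1]$, and let $x\in B$, $y\in B'$. We have
\begin{align*}
D_wI_B&=1_B(w)h(w,\varphi)+\sum_{u\in\varphi_B}D_wh(u,\varphi-u)
 -\int_BD_w(h\lambda)(u,\varphi)\,du,\\
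D_{w'}D_wI_B&=1_B(w)D_{w'}h(w,\varphi)+1_B(w')D_wh(w',\varphi)\\
&\quad+\sum_{u\in\varphi_B}D_{w'}D_wh(u,\varphi-u)
 -\int_BD_{w'}D_w(h\lambda)(u,\varphi)\,du .
\end{align*}
Since $1_B(w)\le C\psi(x-w)$, admissibility gives
\[
|I_B|\le U_x,\qquad|D_wI_B|\le U_x\psi(x-w),\qquad
|D_{w'}D_wI_B|\le U_x\psi(x-w)\psi(x-w').
\]
Hence $|K_{B,B'}|+|\wt K_{B,B'}|\le U_xU_y\psi(x-y)$. Next,
\begin{align*}
D_wK_{B,B'}&=1_B(w)h(w,\varphi)D_wI_{B'}(\varphi)^T
 +\sum_{u\in\varphi_B}D_wh(u,\varphi-u)\,D_uI_{B'}(\varphi-u+w)^T\\
&\quad+\sum_{u\in\varphi_B}h(u,\varphi-u)\,D_wD_uI_{B'}(\varphi-u)^T .
\end{align*}
The first two terms are at most $U_xU_y\psi(x-y)\psi(x-w)$, and the third is at most
$U_xU_y\psi(x-y)\psi(y-w)$. Cut $Q$ and $Q'$ into such cubes, average each bound over
$x\in B$ and $y\in B'$, and sum. Since $I$ is linear and $K$ is bilinear in
$(h,h\lambda)$, the same argument applies to their derivatives in $\theta$.
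\end{proof}

Let $\bh(u,\varphi)\in\R^{sJ}$ have $j$th block $v^{-1/2}1_{Q_j}(u)h(u,\varphi)$, and let
$\wt S=v^{-1}(\wt K_{Q_j,Q_k})_{j,k}$. Then
\begin{equation}\label{vec}
X=\delta(\bh),\qquad S=\sum_{u\in\Phi}\bh(u,\Phi-u)\,D_uX(\Phi-u)^T,\qquad
\wt S=\int\lambda(u)\,\bh(u)\,(D_uX)^Tdu .
\end{equation}

\begin{lemma}\label{lem-mom}
For every $\nu<\infty$ and $c\in\R^{sJ}$, we have $\|c^TX\|_\nu\le C_\nu|c|$.
\end{lemma}

\begin{proof}
We adapt the recursion of \cite{Cha}. Let $\nu$ be even, $|c|=1$ and $Z=c^TX$. Let
$\gamma(x)=v^{-1/2}|c_j|$ on $Q_j$, and $\gamma=0$ outside the quadrats. Then
$\int\gamma^2=1$ and $\gamma\le1$. We have
$\|\lambda(u)c^T\bh(u)\|_\nu\le C\gamma(u)$, and Lemma~\ref{lem-path} gives
$\|D_uZ\|_\nu\le C(\gamma*\psi)(u)\le C$. Moreover
$|D_u(Z^{\nu-1})|\le C|D_uZ|(|Z|^{\nu-2}+|D_uZ|^{\nu-2})$. By \eqref{ibp} and the
inequalities of H\"older and Young,
\[
\E Z^\nu=\E\int\lambda(u)\,c^T\bh(u)\,D_u(Z^{\nu-1})\,du
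\le C\big(\|Z\|_\nu^{\nu-2}+1\big)\int\gamma\,(\gamma*\psi)
\le C\big(\|Z\|_\nu^{\nu-2}+1\big).
\]
Since $\|Z\|_\nu$ is finite, it is bounded by a constant.
\end{proof}

\begin{lemma}\label{lem-erg}
The matrix $\Sigma$ is the limit of $\mathrm{Var}(I_Q)/|Q|$, and $\eps(\ell)\to0$. For
$M\in\{S,\wt S\}$ and $c,c'\in[0,\infty)^J$,
\begin{equation}\label{schur}
\sum_{j,k}c_jc'_k\,\|M_{jk}-\Gamma_{jk}\|_2\le C\eps(\ell)\,|c|\,|c'| .
\end{equation}
Consequently, for deterministic matrices $L,L'$ of the same size with $sJ$ columns,
\begin{equation}\label{trace}
\E|\langle L^TL',S-\Gamma\rangle|\le C\eps(\ell)\,|L|\,|L'| .
\end{equation}
\end{lemma}

\begin{proof}
Tile $\R^d$ by translates $Q'$ of $Q$. By the proof of Lemma~\ref{lem-path}, the sum
and the integral defining $\Xi(u)$ are absolutely bounded by
$\int U_y\psi(y-u)\,dy$, and $\Xi(u)=\sum_{Q'}D_uI_{Q'}$. Consider the random measures
\[
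\xi(B)=\sum_{u\in\Phi_B}h(u,\Phi-u)\,\Xi(u,\Phi-u)^T,\qquad
\wt\xi(B)=\int_B\lambda(u)h(u)\Xi(u)^Tdu .
\]
Their total variations on the unit cube have all moments, and both have mean
$|B|\Sigma$ by \eqref{gnz}. Thus $\xi(Q)/v$ and $\wt\xi(Q)/v$ tend to $\Sigma$ in $L^2$.
Now $\xi(Q)=\sum_{Q'}K_{Q,Q'}$ and $\wt\xi(Q)=\sum_{Q'}\wt K_{Q,Q'}$, while
\begin{equation}\label{off}
\frac1v\sum_{Q'\ne Q}\big(\|K_{Q,Q'}\|_2+\|\wt K_{Q,Q'}\|_2\big)
\le\frac Cv\int_Q\int_{Q^c}\psi(x-y)\,dy\,dx
\le C\int\min\Big(1,\frac{|y|}\ell\Big)\psi(y)\,dy .
\end{equation}
The right side tends to $0$, so $\eps(\ell)\to0$. By \eqref{key},
$\mathrm{Var}(I_Q)/v=\E K_{Q,Q}/v\to\Sigma$.

The bound \eqref{off} holds for any disjoint family of translates, and also with $Q$
and $Q'$ interchanged in the subscripts. By stationarity, all row and column sums of
the $J\times J$ matrix $(\|M_{jk}-\Gamma_{jk}\|_2)$ are therefore at most $C\eps(\ell)$.
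The Cauchy--Schwarz inequality then gives \eqref{schur}. For \eqref{trace}, take for
$c_j$ and $c'_k$ the Frobenius norms of the block columns of $L$ and $L'$, so that
$|(L^TL')_{jk}|\le c_jc'_k$.
\end{proof}

Theorem~\ref{th-inn} is deduced from these three lemmas in Appendix~\ref{app}.

\subsection{Proof of Theorem~\ref{th-res}}

The next lemma extends \cite[Proposition~3]{CL13}. Its norms are not divided by any
power of $J$.

\begin{lemma}\label{lem-plug}
Under \textbf{[W]} and \textbf{[E1]},
$|\wh X-X+J^{-1/2}\one\otimes\mathcal E\tau_n|+|\wh S-S|\to0$ in probability.
\end{lemma}

\begin{proof}
We work on the event $\wh\theta_n\in\mathcal V$, whose probability tends to one.

We first replace $\Phi_W$ by $\Phi$. In the finite range case nothing changes.
Otherwise, put $\eta_n=\int_{|y|>r_n}\psi$ and
$N_x=\sum_{w\in\Phi,\,|w-x|>r_n}\psi(x-w)$. At least half of the unit ball around such a
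point $w$ lies in $\{y:|y-x|>r_n\}$. Hence
$N_x\le\int_{|y-x|>r_n}U_y\psi(x-y)\,dy$ and $\|N_x\|_\nu\le C\eta_n$. Add the points of
$\Phi_{[-r,r]^d\setminus W}$ to $\Phi_W$ one at a time, apply Lemma~\ref{lem-path} and
the monotonicity of $U$, and let $r\to\infty$. The limit is justified by admissibility
and dominated convergence. Uniformly in $\theta\in\mathcal V$, we obtain
\begin{align*}
|I_{Q_j}(\Phi;\theta)-I_{Q_j}(\Phi_W;\theta)|&\le\int_{Q_j}U_xN_x\,dx,\\
\sum_k|K_{Q_j,Q_k}(\Phi;\theta)-K_{Q_j,Q_k}(\Phi_W;\theta)|
&\le\int_{Q_j}\int U_xU_y\psi(x-y)(N_x+N_y)\,dy\,dx .
\end{align*}
Both right sides have $L^2$ norm at most $Cv\eta_n$. So the replacement changes $\wh X$
by $O_P(|\Lambda|^{1/2}\eta_n)$ and $\wh S$ by $O_P(J^{1/2}\eta_n)$. Both are $o_P(1)$.

We now expand in $\theta$. By Lemma~\ref{lem-path},
$\sup_{\mathcal V}|\partial_\theta S|=O_P(J^{1/2})$ and
$\sup_{\mathcal V}|\partial^2_\theta X|=O_P(|\Lambda|^{1/2})$. As $|\Lambda|=Jv$, this gives
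$|S(\wh\theta_n)-S|=O_P(v^{-1/2})$ and
\[
X(\wh\theta_n)-X=J^{-1/2}\big(v^{-1}\partial_\theta I_{Q_j}\,\tau_n\big)_{j\le J}
 +O_P(|\Lambda|^{-1/2}).
\]
By \eqref{gnz}, the random measure $B\mapsto\partial_\theta I_B$ has mean
$-|B|\mathcal E$. Stationarity and the ergodic theorem give
\[
\E\,\frac1J\sum_j|v^{-1}\partial_\theta I_{Q_j}+\mathcal E|^2
=\|v^{-1}\partial_\theta I_Q+\mathcal E\|_2^2\longrightarrow0,
\]
which completes the proof.
\end{proof}

We may assume $|q_n|\le1$. For any $z,e,M,M'$,
\begin{equation}\label{stab}
|q(z+e,M')-q(z,M)|\le|e|\,(1+2|Az|+|e|)+|M'-M| .
\end{equation}
Lemma~\ref{lem-mom}, applied to each row of $A$, gives $\E|AX|^2\le C$. For a contrast,
Lemma~\ref{lem-plug} and \eqref{stab} thus give $q(\wh X,\wh S)=q(X,S)+o_P(1)$, and (a)
follows from Theorem~\ref{th-inn}.

For (b), let $X^+,S^+,\Gamma^+,G^+$ be the objects associated with the admissible
$\R^{2s}$-valued function $(h,\mathcal Eh_0)$. Put
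\[
L_0=\Id_J\otimes(\Id_s,0),\qquad L_1=\Pi_0\otimes(0,\Id_s),\qquad L=L_0-L_1 .
\]
These matrices have operator norm at most $2$, and $|L_1|=\sqrt s$. By
Lemma~\ref{lem-plug} and \textbf{[E2]}, $|\wh X-LX^+|=o_P(1)$. Since
$\E|ALX^+|^2\le C$, \eqref{stab} gives $q(\wh X,\wh S)=q(LX^+,S)+o_P(1)$.

Let $q^+$ have coefficients $(L^Ta,L^TAL)$, so that $|q^+|\le4$, and let
\[
A'=L^TAL-L_0^TAL_0=-L_1^T(AL)-(AL_0)^TL_1 .
\]
Since $S=L_0S^+L_0^T$ and $\Gamma=L_0\Gamma^+L_0^T$,
\[
q(LX^+,S)=q^+(X^+,S^+)+\langle A',S^+\rangle,\qquad
q(LG^+,\Gamma)=q^+(G^+,\Gamma^+)+\langle A',\Gamma^+\rangle .
\]
By \eqref{trace}, $\langle A',S^+-\Gamma^+\rangle\to0$ in $L^1$. Theorem~\ref{th-inn}
applied to $q^+/4$ now gives $d_3(q(\wh X,\wh S),q(LG^+,\Gamma))\to0$. Finally,
$L=\Pi_1\otimes(\Id_s,0)+\Pi_0\otimes(\Id_s,-\Id_s)$, so $LG^+$ has the law of $\wh G$.

The assertions on $d_K$ follow by rescaling to $|q_n|=1$ and using \eqref{smooth}.\qed

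\subsection{Proof of Proposition~\ref{prop-cov}}

(a) Fix a symmetric $s\times s$ matrix $M$. Each of $J^{-1}\Id_J\otimes M$ and
$\Pi_0\otimes M$ is a product of two matrices of bounded Frobenius norm. By
\eqref{trace} and Lemma~\ref{lem-plug}, in probability,
\begin{equation}\label{two}
\langle M,\wh\Sigma_n\rangle=\langle J^{-1}\Id_J\otimes M,\wh S\rangle
\to\langle M,\Sigma\rangle,\qquad
\langle\Pi_0\otimes M,\wh S\rangle\to\langle M,\Sigma\rangle .
\end{equation}

(b) Sufficiency is clear from the definition of $\Sigma$. Suppose $c^T\Sigma c=0$, and
let $g$ be real, bounded, translation invariant and of finite range. The $2\times2$
matrix $\Sigma((g,c^Th))$ is symmetric and positive-semidefinite by
Lemma~\ref{lem-erg}, and its second diagonal entry vanishes. So its off-diagonal entry
$\E[g(o)\lambda(o)c^T\Xi(o)]$ vanishes too. Here $g(o)$ can be any bounded function of
the mark of $o$ and of the restriction of $\Phi$ to a bounded set. A monotone class
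argument gives $\lambda(o)c^T\Xi(o)=0$ almost surely.\qed

\subsection{Proof of Corollary~\ref{cor-test}}

Put
\[
H_n=(J-1)^{-1/2}\Big\{v^{-1}\sum_j(R_{Q_j}-\overline R)(R_{Q_j}-\overline R)^T
 -(J-1)\wh\Sigma_n\Big\}.
\]
For a symmetric $s\times s$ matrix $M$, let $q_M$ be the contrast with $a=0$ and
$A=(J-1)^{-1/2}\Pi_1\otimes M$. Then $|q_M|=|M|$, and by \eqref{two}
\[
\langle M,H_n\rangle-q_M(\wh X,\wh S)
=(J-1)^{-1/2}\big\{\langle M,\wh\Sigma_n\rangle
 -\langle\Pi_0\otimes M,\wh S\rangle\big\}=o_P(1).
\]
The variables $q_M(G,\Gamma)$ are bounded in $L^2$, so $H_n=O_P(1)$ by
Theorem~\ref{th-res}(a). With Proposition~\ref{prop-cov}(a), this yields
\[
\frac{T_n-s(J-1)}{\sqrt{J-1}}=\langle\wh\Sigma_n^{-1},H_n\rangle
=q_{\Sigma^{-1}}(\wh X,\wh S)+o_P(1).
\]
The variable $q_{\Sigma^{-1}}(G,\Gamma)$ is distributed as
$(\chi^2_{s(J-1)}-s(J-1))/\sqrt{J-1}$ and has variance $2s$. The first assertion
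follows from Theorem~\ref{th-res}(a) and \eqref{smooth}. For the second, rescale to
$|A_n|=1$, replace $\wh\Sigma_n$ by $\Sigma$ in the same way, and use the same two
results.\qed

\subsection{Proof of Theorem~\ref{th-sharp}}

Since the range is finite, we may take $\psi(x)=e^{-|x|}$.

\emph{First step: comparison of the two normalizations.} Let $x_i\in\Delta_i$. The
gradient in $\theta$ of $I_{\Delta_i}I_{\Delta'_i}$ is bounded by $U_{x_i}$ on
$\mathcal V$, so
\[
\wh\sigma_n^2=|\Lambda|^{-1}\sum_iI_{\Delta_i}I_{\Delta'_i}+O_P(|\Lambda|^{-1/2}).
\]
Let $Y_i=I_{\Delta_i}I_{\Delta'_i}-K_{\Delta_i,\Delta'_i}$. It is bounded by $U_{x_i}$
and depends only on the points within a bounded distance of $x_i$. By \eqref{key} and
\eqref{ibp}, $\E Y_iY_{i'}=0$ when $|i-i'|$ exceeds a constant. Hence
$\sum_iY_i=O_P(|\Lambda|^{1/2})$. The range condition also gives
$K_{\Delta_i,\Delta'_i}=K_{\Delta_i,\Lambda}$, and therefore
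$\wh\sigma_n^2=|\Lambda|^{-1}K_{\Lambda,\Lambda}+O_P(|\Lambda|^{-1/2})$. On the other hand,
$|\wh\Sigma_n-J^{-1}\mathrm{tr}S|\le J^{-1/2}|\wh S-S|=o_P(J^{-1/2})$ by
Lemma~\ref{lem-plug}. Thus
\begin{equation}\label{diff}
\wh\sigma_n^2-\wh\Sigma_n=\frac{\zeta_n}{\ell}+o_P(J^{-1/2}),\qquad
\zeta_n=\frac{\ell}{|\Lambda|}\sum_{j\ne k}K_{Q_j,Q_k} .
\end{equation}
By \eqref{off}, $\|\zeta_n\|_2\le C$. In particular $\wh\sigma_n^2\to\Sigma$ in
probability. By \eqref{gnz} and stationarity, for $\ell\ge r_0$,
\[
\frac{\E K_{Q,Q}}{|Q|}=\frac1{|Q|}\int_Q\kappa(Q-x)\,dx
=\int\prod_{i=1}^d\Big(1-\frac{|y_i|}\ell\Big)\kappa(dy)
=\Sigma-\frac\beta\ell+O(\ell^{-2}).
\]
The same formula applies to $\Lambda$, whose side is $J^{1/d}\ell$. Subtracting gives
$\E\zeta_n=\beta(1-J^{-1/d})+O(\ell^{-1})$.

\emph{Second step: proof of (a) and (b).} Put $Z_n=(T_n-J+1)/\sqrt J$,
$Z_n^\circ=(T_n^\circ-J+1)/\sqrt J$ and
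\[
c_n=\sqrt J/\ell=\big(J\,|\Lambda|^{-2/(d+2)}\big)^{(d+2)/(2d)} .
\]
Since $T_n^\circ=T_n\wh\Sigma_n/\wh\sigma_n^2$, \eqref{diff} gives
\begin{equation}\label{shift}
Z_n^\circ=Z_n-\frac{T_n}{J\,\wh\sigma_n^2}\,\big\{c_n\zeta_n+o_P(1)\big\}.
\end{equation}
By Corollary~\ref{cor-test}, $T_n/J=O_P(1)$. If $c_n\to0$, then
$Z_n^\circ-Z_n=o_P(1)$, and (a) follows from that corollary and \eqref{smooth}.

Otherwise, pass to a subsequence along which $c_n\to c\in(0,\infty]$ and the tight
sequence $(Z_n,\zeta_n)$ converges in law to some $(Z,\zeta)$. Then $J\to\infty$,
$T_n/J\to1$ in probability and $Z\sim\mathcal N(0,2)$. Uniform integrability gives
$\E\zeta=\beta\ne0$. If $c<\infty$, then $Z_n^\circ$ converges in law to
$Z-c\zeta/\Sigma$, which is not centered. If $c=\infty$, then $Z_n^\circ/c_n$ converges
in law to $-\zeta/\Sigma$, so $Z_n^\circ$ is not tight. In neither case does
$Z_n^\circ$ converge to $\mathcal N(0,2)$, which proves (b).

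\emph{Third step: the Strauss model.} Here
\[
D_uI_B(\varphi)=1_B(u)+(1-\ts_2)\int_B1\{|y-u|\le r_0\}\,\lambda(y,\varphi)\,dy\ \ge0 .
\]
As $\lambda>0$, we get $\beta>0$, and all the terms of $\zeta_n$ are non-negative. For
large $\ell$, choose $m_n\ge c|\Lambda|/\ell$ disjoint balls of radius $3r_0$, each
centered on the common face of two quadrats and contained in their union. Call a ball
good if it contains exactly one point $u$ of $\Phi$ and this point is within $r_0/4$
of the center. In that case $\lambda(y,\Phi-u)=\ts_1$ for all $y$ within $r_0/4$ of the
center. So each good ball contributes at least a fixed positive constant to
$\sum_{j\ne k}K_{Q_j,Q_k}$.

Given the configuration outside a ball, the configuration inside has a density with
respect to the Poisson process of intensity $\ts_1$. Before normalization this density
is at most $1$, and it equals $1$ when the ball is good. The conditional probability
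of being good is therefore at least the Poisson probability $p_0>0$ of this event.
Hence the number of good balls stochastically dominates a binomial variable with
parameters $m_n$ and $p_0$. If $c_n\to\infty$, then $m_n\to\infty$, so
$P(\zeta_n\ge c')\to1$ for some $c'>0$. By \eqref{shift}, $Z_n^\circ\to-\infty$ in
probability.\qed

\appendix
\section{The central limit theorem: proof of Theorem~\ref{th-inn}}\label{app}

In view of Lemma~\ref{lem-erg} and \eqref{smooth}, it remains to prove \eqref{main}.
Let $|q|\le1$, let $f$ be as in the definition of $d_3$, and take $G$ independent of
$\Phi$. For $t\in[0,1]$ put
\[
X_t=\sqrt t\,X+\sqrt{1-t}\,G,\qquad F_t=q\big(X_t,\,tS+(1-t)\Gamma\big),\qquad
Y=a+2AX_t .
\]
We show that $|\frac d{dt}\E f(F_t)|\le C\eps(\ell)$ on $(0,1)$. The derivative
$\dot F_t$ is bounded by $t^{-1/2}+(1-t)^{-1/2}$ times an integrable variable. This
justifies differentiating under the expectation and then integrating over $t$.

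\emph{First step: integration by parts.} We have
\[
\dot F_t=\frac{Y^TX}{2\sqrt t}-\frac{Y^TG}{2\sqrt{1-t}}-\langle A,S-\Gamma\rangle .
\]
Since $D_uY=2\sqrt t\,AD_uX$, \eqref{prod} and \eqref{vec} give
$Y^TX=\delta(\bh^TY)+2\sqrt t\,\langle A,S\rangle$. The terms in $S$ cancel exactly:
\[
\dot F_t=\frac{\delta(\bh^TY)}{2\sqrt t}
 -\frac{Y^TG-2\sqrt{1-t}\,\langle A,\Gamma\rangle}{2\sqrt{1-t}} .
\]
Gaussian integration by parts, conditionally on $\Phi$, gives
\[
\E[f'(F_t)Y^TG]=\sqrt{1-t}\ \E\big[f''(F_t)\,Y^T\Gamma Y
 +2f'(F_t)\langle A,\Gamma\rangle\big].
\]
Applying \eqref{ibp} conditionally on $G$, we obtain
\[
\frac d{dt}\E f(F_t)=\frac1{2\sqrt t}\,\E\int\lambda(u)\,\bh(u)^TY\;D_u\{f'(F_t)\}\,du
 -\frac12\,\E\big[f''(F_t)\,Y^T\Gamma Y\big].
\]
Now
\[
D_uF_t=\sqrt t\,Y^TD_uX+t\rho_u,\qquad
\rho_u=(D_uX)^TA\,D_uX-\langle A,D_uS\rangle,
\]
and $|D_u\{f'(F_t)\}-f''(F_t)D_uF_t|\le(D_uF_t)^2/2$. By \eqref{vec},
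$\int\lambda(u)(\bh(u)^TY)(Y^TD_uX)\,du=Y^T\wt SY$. Therefore
\begin{equation}\label{der}
2\Big|\frac d{dt}\E f(F_t)\Big|\le\E\big|Y^T(\wt S-\Gamma)Y\big|
+\E\int\lambda(u)\,|\bh(u)^TY|\,\big\{|\rho_u|+(Y^TD_uX)^2+\rho_u^2\big\}\,du .
\end{equation}

\emph{Second step: the covariance term.} Let $a_j$ and $A_{jk}$ be the blocks of $a$
and $A$, and put $\alpha_j=(|a_j|^2+\sum_k|A_{jk}|^2)^{1/2}$. Then
$\sum_j\alpha_j^2\le1$. Lemma~\ref{lem-mom} and the corresponding Gaussian bound give
\[
\|Y_j\|_\nu\le C_\nu\,\alpha_j\qquad\text{for all }j,\ \nu\text{ and }t .
\]
By H\"older's inequality and \eqref{schur},
\[
\E\big|Y^T(\wt S-\Gamma)Y\big|
\le\sum_{j,k}\|Y_j\|_4\,\|Y_k\|_4\,\|\wt S_{jk}-\Gamma_{jk}\|_2\le C\eps(\ell).
\]

\emph{Third step: the remainder.} Let $\alpha(x)=v^{-1/2}\alpha_j$ on $Q_j$, and
$\alpha=0$ outside the quadrats. Put $\bar\alpha=\alpha*(\psi+\psi*\psi)$. By Young's
inequality,
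\begin{equation}\label{young}
\int\alpha^2\le1,\qquad\int\bar\alpha^2\le C,\qquad\sup\bar\alpha\le Cv^{-1/2}.
\end{equation}
The bound on $Y_j$ and Lemma~\ref{lem-path} give, for every $\nu$,
\[
\|\lambda(u)\,\bh(u)^TY\|_\nu\le C\alpha(u),\qquad
\|Y^TD_uX\|_\nu\le C\sum_j\alpha_jv^{-1/2}\int_{Q_j}\psi(x-u)\,dx\le C\bar\alpha(u).
\]
Since $|A_{jk}|\le\alpha_j$, the same lemma gives
\begin{align*}
\|\rho_u\|_\nu&\le\frac Cv\sum_j\alpha_j\int_{Q_j}\int_{\R^d}
\Big[\psi(x-u)\psi(y-u)+\psi(x-y)\{\psi(x-u)+\psi(y-u)\}\Big]dy\,dx\\
&\le Cv^{-1/2}\,\bar\alpha(u).
\end{align*}
By H\"older's inequality and \eqref{young}, the last term of \eqref{der} is at most
\[
C\int\alpha\,\big(v^{-1/2}\bar\alpha+\bar\alpha^2\big)
\le Cv^{-1/2}\int\alpha\,\bar\alpha\le C\ell^{-d/2}\le C\eps(\ell).
\]
Integrating \eqref{der} over $t$ proves \eqref{main}.\qed

\end{document}
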